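\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\R}{\mathcal R}
\newcommand{\C}{\mathtt C}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\tw}{\operatorname{\mathsf{tw}}}
\newcommand{\subw}{\operatorname{\mathsf{subw}}}
\newcommand{\adw}{\operatorname{\mathsf{adw}}}
\newcommand{\sep}{\operatorname{\mathsf{sep}}}
\newcommand{\var}{\operatorname{\mathsf{var}}}
\newcommand{\dom}{\operatorname{\mathsf{dom}}}
\newcommand{\vol}{\operatorname{\mathsf{vol}}}
\newcommand{\ctc}{$\{\cup,\times\}$-circuit}

\title{Factorised Representations of Join Queries:\\ Short Proofs via Balanced Separators}
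\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Factorised databases store the result of a join query as a circuit of unions and Cartesian products. Berkholz and Vinall-Smeeth (ICDT 2026) proved that, on suitable databases of size $N$, such circuits need size $N^{\Omega(\tw)}$ if the arity is bounded and size $N^{\Omega(\subw^{1/4})}$ in general. Here $\tw$ and $\subw$ are the treewidth and the submodular width of the query. The known proofs of the second bound depend on Marx's theory of highly connected sets in hypergraphs (JACM 2013).

We give a short proof of both bounds that starts from the definitions of the two widths. It uses one random graph and one recursion on balanced separators, and needs no highly connected sets, flows or reductions between queries. The proof directly yields the stronger bound $N^{\Omega(\sqrt{\subw})}$. An optional region-growing step improves this to $N^{\Omega(\subw/\log(2\subw))}$, which matches the known upper bound up to a logarithmic factor in the exponent.
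\end{abstract}

\section{Introduction}

The result of a join query can be far larger than the database, and \emph{factorised databases} aim to store it without listing its tuples. How much can be saved in this way? We consider this question for \emph{\ctc s}, or d-representations~\cite{OZ15}, which assemble a relation from single values by unions and Cartesian products and may share intermediate results.

\begin{example}\label{ex:path}
The result of $E(u,v)\wedge E(v,w)$ can have quadratic size, but it has the following representation of linear size:
\[
\bigcup_b\ \Big(\bigcup_{a:\,(a,b)\in E}\{u\mapsto a\}\Big)\times\{v\mapsto b\}\times\Big(\bigcup_{c:\,(b,c)\in E}\{w\mapsto c\}\Big).
\]
Each product fixes the value of $v$, the variable that separates $u$ from $w$. We will see that on suitable random databases every circuit has to do something similar.
\end{example}

We identify the query with a relational structure $\A$, the database with a structure $\B$ of size $N$, and the result with the set $\Hom(\A,\B)$ of homomorphisms. As usual, every variable of the query occurs in an atom. That is, \emph{we assume throughout that every element of $\A$ occurs in a tuple}. For fixed $\A$ there are always circuits of size $N^{O(\subw(\A))}$; see~\cite{Marx13,BS19,BV26}. Berkholz and Vinall-Smeeth~\cite[Theorems~1 and~2]{BV26} proved two lower bounds, and we give a simpler proof of both. The first concerns bounded arity.

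\begin{theorem}\label{thm:tw}
For every structure $\A$ of arity at most $r$ there are arbitrarily large structures $\B$ for which every \ctc{} computing $\Hom(\A,\B)$ has size at least $\|\B\|^{\tw(\A)/(10r)}$.
\end{theorem}

Their second bound holds for all arities and has exponent $\varepsilon\subw(\A)^{1/4}$, for an absolute constant $\varepsilon>0$. Since $\subw(\A)\ge1$, it is implied by the following.

\begin{theorem}\label{thm:subw}
For every structure $\A$ there are arbitrarily large structures $\B$ for which every \ctc{} computing $\Hom(\A,\B)$ has size at least $\|\B\|^{\sqrt{\subw(\A)}/125}$.
\end{theorem}

Closing the gap to the upper bound is posed as an open problem in~\cite{BV26}. Refining one lemma closes it up to a logarithm. This refinement is not needed for the two theorems above.

\begin{theorem}\label{thm:log}
There is an absolute constant $\varepsilon>0$ such that the exponent in Theorem~\ref{thm:subw} can be replaced by $\varepsilon\subw(\A)/\log(2\subw(\A))$.
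\end{theorem}

\paragraph{Techniques.}
The proofs in~\cite{BV26} start from a highly connected set in the query. For submodular width this set carries a uniform concurrent flow, supplied by Theorem~5.1 and Lemmas~6.5 and~6.6 of Marx~\cite{Marx13}. The query is normalised by three reductions, a random database is built from the flow, and a case analysis shows that much of the flow crosses every balanced partition.

We argue in the opposite direction and turn small circuits into a tree decomposition. The link is a number $\sep(\A)$, the worst-case weight of a lightest balanced separator when weights are given by a fractional independent set. As in Example~\ref{ex:path}, the variables that take few values at a suitable gate form a balanced separator. This gives a lower bound of $N^{\sep(\A)-o(1)}$. The database consists of cliques of one random graph, so high arities, self-joins and repeated variables need no separate treatment.

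The usual recursion on separators then proves Theorem~\ref{thm:tw}. For Theorem~\ref{thm:subw} we feed the same recursion with separators that are cheap for a given submodular function. The main new ingredient is the proof of Lemma~\ref{lem:sphere}, which says that a sphere of random radius is cheap. Marx proves a rounding theorem of this kind through an analysis of dyadic length classes~\cite[Section~5]{Marx13}. We sort the vertices by length and make one substitution in an integral.

The only outside facts used for the three theorems are the minimax theorem and the fact that every clique lies in a bag of any tree decomposition.

\paragraph{Further related work.}
Schoell and Vinall-Smeeth~\cite{SV26} recently obtained fine-grained lower bounds for \ctc s and several subclasses. They associate the outputs of a circuit with winning strategies in pursuit-evasion games, one of which characterises the \emph{adaptive width} $\adw$. Our bound in terms of $\sep$ is a coarser relative of their adaptive width bound, and its merit is the short proof. Their route to submodular width goes through Marx's inequality $\subw=O(\adw^4)$, and so through the theory that we avoid. As a by-product we improve this inequality to $\subw=O(\adw\log(2\adw))$. The two widths are not equal in general~\cite{LMS26}.

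Several of our ingredients are borrowed, although we prove all of them. Random graphs without large bicliques were used in this context in~\cite{BV23,BV26}, and domains of size $N^{\mu(v)}$ in~\cite{AGM08,BV26}. Rectangle covers of circuits come from~\cite{BCMS16}, with the weighted descent of~\cite{BV26}. The cost function $f^*$, its basic properties and its use in the Robertson--Seymour recursion~\cite{RS95} are due to Marx~\cite{Marx13}. Lanzinger~\cite{Lan26} applied minimax to balanced separators in order to compare adaptive width with fractional hypertree width, and Lemma~\ref{lem:minimax} is a version of that step. Threshold rounding on a line for submodular capacities also appears in~\cite{CKRV}. Finally, Theorem~\ref{thm:log} uses region growing~\cite{LR99,GVY96}, which Korchemna et al.~\cite{KLSSX24} adapted to fractional edge covers.

\section{Preliminaries}

\paragraph{Functions and Sets.}
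Logarithms are binary. If $p,q$ are maps with disjoint domains, $p\times q$ is their common extension. For sets of such maps, $P\times Q:=\{p\times q\mid p\in P,\ q\in Q\}$. A \emph{weighting} of a finite set $A$ is a map $\nu\colon A\to\mathbb R^{\ge0}$, and we write $\nu(X):=\sum_{v\in X}\nu(v)$.

\paragraph{Structures and Graphs.}
Structures are finite and relational. A structure $\A$ has a non-empty universe $A$ and size $\|\A\|:=\sum_R|R^\A|$. A \emph{homomorphism} from $\A$ to $\B$ is a map $h\colon A\to B$ with $h(\bar a)\in R^\B$ whenever $\bar a\in R^\A$. A \emph{hyperedge} of $\A$ is the set of entries of one of its tuples. By our standing assumption every element lies in a hyperedge.\footnote{In~\cite{BV26} structures are assumed to be connected. This implies our assumption unless $\A$ is a single element that occurs in no tuple. That structure has treewidth $0$ and no finite submodular width. We do not need connectedness.} A \emph{fractional independent set} is a weighting $\mu$ of $A$ with $\mu(e)\le1$ for every hyperedge $e$. These weightings form a polytope in $[0,1]^A$.

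The \emph{Gaifman graph} $\G$ of $\A$ has vertex set $A$ and joins two distinct elements if they share a hyperedge. For $U\subseteq A$, let $\Gamma(U)$ be the set of vertices outside $U$ that have a neighbour in $U$. Two sets \emph{touch} if they intersect or are joined by an edge. We identify paths and components with their vertex sets.

\paragraph{Width Measures.}
A \emph{tree decomposition} of a graph assigns a set of vertices, called a bag, to each node of a tree. Every edge must lie in a bag, and the nodes whose bags contain a given vertex must form a non-empty subtree. Every clique then lies in a bag, so the tree decompositions of $\G$ are exactly those of the hypergraph of $\A$. The \emph{treewidth} $\tw(\A)$ is the least $w$ such that $\G$ has a tree decomposition with bags of size at most $w+1$.

Let $\mathbf S(\A)$ be the set of monotone functions $f\colon 2^A\to\mathbb R^{\ge0}$ with $f(\emptyset)=0$, with $f(e)\le1$ for all hyperedges $e$, and with $f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)$ for all $X,Y\subseteq A$. The \emph{submodular width} $\subw(\A)$ is the least $w$ such that, for every $f\in\mathbf S(\A)$, some tree decomposition of $\G$ has $f(\beta)\le w$ for all bags $\beta$. The function $f(X)=\min(|X|,1)$ shows that $\subw(\A)\ge1$.

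\begin{definition}\label{def:sep}
Let $\nu$ be a weighting of $A$. A set $Z\subseteq A$ is a \emph{$(\nu,\alpha)$-separator} if $\nu(D)\le\alpha\,\nu(A)$ for every component $D$ of $\G-Z$. We set
\[
\sep(\A):=\max_{\mu,\nu}\ \min\{\mu(Z)\mid Z\text{ is a $(\nu,2/3)$-separator}\},
\]
where $\mu$ ranges over fractional independent sets and $\nu$ over weightings.
\end{definition}

The maximum exists because $\mu$ ranges over a polytope and only finitely many families of separators occur. If $\mu$ and $\nu$ are both the indicator function of one vertex, then every separator contains that vertex, so $\sep(\A)\ge1$. For the rest of the paper we fix $\A$ and write $k:=|A|$ and $s:=\sep(\A)$.

\section{Homomorphisms and $\{\cup,\times\}$-Circuits}

We use the circuit model of~\cite{BV26}. A \emph{\ctc} $\C$ is a directed acyclic graph with a single sink, and its size $|\C|$ is its number of nodes, or \emph{gates}. Each gate $g$ has a set of variables $\var(g)\subseteq A$ and computes a set $S(g)$ of maps $\var(g)\to B$. There are three kinds of gate.
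\begin{itemize}
\item An \emph{input} is a source labelled $v\mapsto b$. It has $\var(g)=\{v\}$ and $S(g)=\{v\mapsto b\}$.
\item A \emph{$\cup$-gate} has two children with $\var(g_1)=\var(g_2)=\var(g)$, and $S(g)=S(g_1)\cup S(g_2)$.
\item A \emph{$\times$-gate} has two children whose variable sets partition $\var(g)$, and $S(g)=S(g_1)\times S(g_2)$.
\end{itemize}
The circuit \emph{computes} $\Hom(\A,\B)$ if its sink does.

\section{Lower Bounds for $\{\cup,\times\}$-Circuits via Separators}

In this section we prove the following bound. It contains all of our reasoning about circuits.

\begin{theorem}\label{thm:sep}
For every $0\le\gamma<s$ there are arbitrarily large structures $\B$ for which every \ctc{} computing $\Hom(\A,\B)$ has size at least $\|\B\|^\gamma$.
\end{theorem}

\subsection{Constructing the Hard Instances}

Fix $\mu$ and $\nu$ attaining the maximum in Definition~\ref{def:sep}, and let $N$ be a large integer. Take disjoint sets $\dom(v)$ of size $\lceil N^{\mu(v)}\rceil$ for $v\in A$. Their union $B$ has at most $kN$ elements. Let $M$ be the set of maps $h\colon A\to B$ with $h(v)\in\dom(v)$ for all $v$. Put $L:=\lceil3\log(kN)\rceil$ and $\eta:=2^{-\binom k2-1}$.

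\begin{lemma}\label{lem:random}
For all large $N$ there is a graph $\HH$ on $B$ with no $K_{L,L}$ subgraph such that the set $F:=\{h\in M\mid h(A)\text{ is a clique of }\HH\}$ has size at least $\eta|M|$.
\end{lemma}

\begin{proof}
Include each edge independently with probability $1/2$. The ratio $|F|/|M|$ is at most $1$ and has expectation $2\eta$, so it is at least $\eta$ with probability at least $\eta$. A copy of $K_{L,L}$ occurs with probability at most $(kN)^{2L}2^{-L^2}\le2^{-L^2/3}$, which is less than $\eta$ for large $N$.
\end{proof}

Define the structure $\B$ on $B$ by
\[
R^\B:=\{h(\bar a)\mid \bar a\in R^\A,\ h\in F\}.
\]
Then $F\subseteq\Hom(\A,\B)$. A tuple with set of entries $e$ has at most $\prod_{v\in e}2N^{\mu(v)}\le2^kN$ images, so $\|\B\|=O(N)$. Each $h\in F$ is determined by the images of the tuples of $\A$, and $\mu(A)\ge s\ge1$. Hence $\|\B\|^{\|\A\|}\ge|F|\ge\eta N$, and $\|\B\|$ tends to infinity with $N$.

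The entries of any tuple of $\B$ lie in a clique of $\HH$. So every $h\in\Hom(\A,\B)$, whether or not it belongs to $M$, satisfies
\begin{equation}\label{eq:adj}
u,v\text{ adjacent in }\G\quad\Longrightarrow\quad h(u),h(v)\text{ equal or adjacent in }\HH.
\end{equation}

\subsection{Analysis}

Let $\C$ compute $\Hom(\A,\B)$. For a gate $g$, let $T(g)$ be the set of all maps $q\colon A\setminus\var(g)\to B$ with $S(g)\times\{q\}\subseteq\Hom(\A,\B)$. The \emph{rectangle} of $g$ is the set of homomorphisms $\R_g:=S(g)\times T(g)$. Let $Z_g$ be the set of those $v\in A$ that take fewer than $2L$ values under the maps in $\R_g$.

\begin{lemma}\label{lem:cover}
Every $h\in\Hom(\A,\B)$ lies in a rectangle $\R_g$ for which $Z_g$ is a $(\nu,2/3)$-separator.
\end{lemma}

\begin{proof}
We have $h\in\R_g$ exactly if the restriction of $h$ to $\var(g)$ lies in $S(g)$ and replacing it by any member of $S(g)$ gives a homomorphism. This holds at the sink. It passes from a $\times$-gate to both children, and from a $\cup$-gate to a child that computes the restriction.

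Descend from the sink, keeping $h\in\R_g$ and choosing at each $\times$-gate a child that maximises $\nu(\var(\cdot))$. Stop as soon as $\nu(\var(g))\le\frac23\nu(A)$ or $g$ is an input. A step loses at most half of the weight, so at the final gate $\nu(A\setminus\var(g))\le\frac23\nu(A)$.

Suppose that $u\in\var(g)$ and $v\notin\var(g)$ are adjacent in $\G-Z_g$. Pick $L$ values taken by $u$ on $\R_g$, and $L$ further values taken by $v$. As $\R_g$ is a product, every combination of these values occurs in a homomorphism. By~\eqref{eq:adj} they form a $K_{L,L}$ in $\HH$, which is impossible.

So each component of $\G-Z_g$ lies within $\var(g)$ or within its complement. If $g$ is an input, then its variable is in $Z_g$ and only the second case occurs. Thus every component has weight at most $\frac23\nu(A)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
If $Z_g$ is a $(\nu,2/3)$-separator, then $\mu(Z_g)\ge s$, and so
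\[
|\R_g\cap M|\le(2L)^k\prod_{v\notin Z_g}|\dom(v)|\le(2L)^kN^{-s}|M|.
\]
By Lemma~\ref{lem:cover} these sets cover $F$. Therefore $|\C|\ge\eta N^s/(2L)^k$. Since $L=O(\log N)$ and $\|\B\|=O(N)$, this is at least $\|\B\|^\gamma$ for large $N$.
\end{proof}

\section{Tree Decompositions and the Bounded Arity Case}

It remains to bound the two widths in terms of $s$. In this section we build tree decompositions from separators, in a form that serves both purposes.

Fix $f\in\mathbf S(\A)$ and write $f(v\mid X):=f(X\cup\{v\})-f(X)$. This quantity is non-negative and does not increase when $X$ grows. Splitting a set need not reduce its value under $f$, so we follow Marx~\cite{Marx13} and charge the value to individual vertices.

\begin{definition}
For $W\subseteq A$ and a linear order $\prec$ on $A$, let $\partial_W^\prec$ be the weighting that vanishes outside $W$ and satisfies
\[
\partial_W^\prec(v):=f\big(v\mid\{u\in W: u\prec v\text{ and $u$ is adjacent to }v\}\big)\qquad\text{for }v\in W.
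\]
The \emph{cost} of $W$ is $f^*(W):=\min_\prec\partial_W^\prec(W)$.
\end{definition}

\begin{lemma}\label{lem:cost}
For all $W,Z,D\subseteq A$ and every order $\prec$ the following hold.
\begin{enumerate}
\item[(a)] $f(W)\le f^*(W)$. If $W$ is contained in a hyperedge, then $\partial_W^\prec(W)=f(W)\le1$.
\item[(b)] $\partial_W^\prec$ is a fractional independent set.
\item[(c)] If $\Gamma(D)\subseteq Z$, then $f^*(Z\cup(W\cap D))\le f^*(Z)+\partial_W^\prec(D)$. In particular, $D=A$ gives $f^*(Z\cup W)\le f^*(Z)+f^*(W)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By telescoping, $f(W)=\sum_{v\in W}f(v\mid\{u\in W:u\prec v\})$. Dropping the non-neighbours of $v$ cannot decrease a term, and inside a hyperedge nothing is dropped.

(b) For a hyperedge $e$ we have $\partial_W^\prec(e)\le\partial_{W\cap e}^\prec(W\cap e)\le1$ by (a).

(c) Put $Z$ first, in an order attaining $f^*(Z)$, and order the remaining vertices by $\prec$. Then $Z$ contributes $f^*(Z)$. Let $v\in(W\cap D)\setminus Z$. All neighbours of $v$ lie in $D\cup Z$. Hence its $\prec$-earlier neighbours in $W$ belong to $Z\cup(W\cap D)$ and still precede it. So $v$ contributes at most $\partial_W^\prec(v)$.
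\end{proof}

\begin{lemma}\label{lem:td}
Suppose that every weighting $\nu$ has a $(\nu,3/4)$-separator of cost at most $b$. Then $\G$ has a tree decomposition in which every bag $\beta$ satisfies $f(\beta)\le5(b+1)$.
\end{lemma}

\begin{proof}
We prove the following by induction on $|U|$. If $U\ne\emptyset$ and $\Gamma(U)\subseteq W$ for some $W$ of cost at most $4(b+1)$, then $\G[U\cup\Gamma(U)]$ has such a decomposition with $\Gamma(U)$ contained in the root bag. The lemma is the case $U=A$, $W=\emptyset$.

Let $\nu:=\partial_W^\prec$ for an order attaining $f^*(W)$. Take a $(\nu,3/4)$-separator of cost at most $b$ and add a vertex of $U$ to it. The result is a $(\nu,3/4)$-separator $Z$ of cost at most $b+1$. Our root bag is $\beta:=\Gamma(U)\cup(Z\cap U)$. It satisfies $f(\beta)\le f(W)+f(Z)\le5(b+1)$.

Let $U'$ be a component of $\G[U\setminus Z]$, and let $D$ be the component of $\G-Z$ that contains it. Then $|U'|<|U|$, and $\Gamma(U')$ is contained both in $\beta\subseteq W\cup Z$ and in $D\cup Z$. So $\Gamma(U')\subseteq Z\cup(W\cap D)$. By Lemma~\ref{lem:cost}(c) the latter set has cost at most
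\[
f^*(Z)+\nu(D)\le(b+1)+\tfrac34\cdot4(b+1)=4(b+1).
\]
Apply the induction hypothesis to each $U'$ and attach the resulting roots to $\beta$. The part for $U'$ shares only $\Gamma(U')$ with the other bags, and this set lies in its root and in $\beta$. Every edge of $\G[U\cup\Gamma(U)]$ lies in $\beta$ or has an end in some $U'$. So we obtain a tree decomposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tw}]
Let $f(X):=|X|/r$. Then $f\in\mathbf S(\A)$ and $f^*=f$. The constant weighting $1/r$ is a fractional independent set, so by Definition~\ref{def:sep} we may apply Lemma~\ref{lem:td} with $b=s$. This gives $(\tw(\A)+1)/r\le5(s+1)\le10s$. Now use Theorem~\ref{thm:sep} with $\gamma=\tw(\A)/(10r)$.
\end{proof}

\section{Submodular Width Lower Bounds}

In this section we find separators of small cost for an arbitrary $f\in\mathbf S(\A)$. We give lengths to the vertices so that small balls are light, and then cut the graph along spheres.

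\subsection{Lengths and Spheres}

Given a weighting $x$ of $A$, the \emph{length} of a path $P$ is $x(P)$, with both ends counted. The \emph{ball} of radius $\rho$ around $c$ consists of the vertices joined to $c$ by a path in $\G$ of length at most $\rho$. The \emph{volume} of $U\subseteq A$ is
\[
\vol(U):=\max\Big\{\sum_{v\in U}\mu(v)x(v)\ \Big|\ \mu\text{ is a fractional independent set}\Big\}.
\]
We use the minimax theorem in the following form: if $\varphi$ is bilinear and $P,Q$ are non-empty polytopes, then $\max_{p\in P}\min_{q\in Q}\varphi(p,q)=\min_{q\in Q}\max_{p\in P}\varphi(p,q)$.

\begin{lemma}\label{lem:minimax}
For every weighting $\nu$ there are lengths $x$ such that $\vol(A)\le s$ and every ball $D$ of radius $1/9$ has $\nu(D)\le\frac34\nu(A)$.
\end{lemma}

\begin{proof}
For every fractional independent set $\mu$, some $(\nu,2/3)$-separator $Z$ has $\mu(Z)\le s$. By minimax there is a probability distribution on these separators with $\mathbb E[\mu(Z)]\le s$ for all such $\mu$. Setting $x(v):=\Pr[v\in Z]$ gives $\vol(A)\le s$.

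For each $v\in D$ fix a path of length at most $1/9$ from the centre to $v$. It avoids $Z$ with probability at least $8/9$. The vertices whose paths avoid $Z$ all lie in one component of $\G-Z$. Taking expectations gives $\frac89\nu(D)\le\frac23\nu(A)$.
\end{proof}

Now let $c\in U\subseteq A$. For $v\in U$, let $d(v)$ be the least length of a path from $c$ to $v$ in $\G[U]$, and let $I_v:=[d(v)-x(v),\,d(v)]$. If there is no such path, put $d(v):=\infty$ and $I_v:=\emptyset$. The \emph{sphere} of radius $t$ around $c$ in $\G[U]$ is $\Sigma_t:=\{v\in U\mid t\in I_v\}$, and its \emph{interior} is $\{v\in U\mid d(v)<t\}$. Adjacent vertices $u,v\in U$ satisfy
\begin{equation}\label{eq:triangle}
d(v)-x(v)\le d(u).
\end{equation}
Hence every edge of $\G[U]$ that leaves the interior ends in $\Sigma_t$. The next lemma is the heart of the proof.

\begin{lemma}\label{lem:sphere}
We have $\int_{\mathbb R}f^*(\Sigma_t)\,dt\le2\vol(U)$. Consequently, every open interval of length $\delta>0$ contains a radius $t$ with $f^*(\Sigma_t)\le2\vol(U)/\delta$.
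\end{lemma}

\begin{proof}
Order the vertices so that $u\prec v$ implies $x(u)\ge x(v)$, and write $\partial_t:=\partial^\prec_{\Sigma_t}$. The step function $t\mapsto\partial_t(v)$ vanishes outside $I_v$. Define
\[
\mu(v):=\frac1{2x(v)}\int_{\mathbb R}\partial_t(v)\,dt
\]
for $v\in U$ with $x(v)>0$, and $\mu(v):=0$ for all other $v$. Then
\[
\int f^*(\Sigma_t)\,dt\le\sum_{v\in U}\int\partial_t(v)\,dt=2\sum_{v\in U}\mu(v)x(v).
\]
So it suffices to show that $\mu$ is a fractional independent set.

Let $e$ be a hyperedge and $e':=\{v\in e\mid\mu(v)>0\}$. We may assume $e'\ne\emptyset$. By~\eqref{eq:triangle} the point $p:=\min_{u\in e'}d(u)$ lies in $I_v$ for every $v\in e'$. Thus $I_v\subseteq[p-x(v),\,p+x(v)]$, and the substitution $t=p+\theta x(v)$ gives
\[
\mu(e)=\frac12\int_{-1}^1\ \sum_{v\in e'}\partial_{p+\theta x(v)}(v)\ d\theta .
\]
Fix $\theta$. Only the vertices of $E:=\{v\in e'\mid p+\theta x(v)\in I_v\}$ contribute to the sum. Let $u,v\in E$ with $u\prec v$. The point $p+\theta x(v)$ lies between $p$ and $p+\theta x(u)$, and both of these are in $I_u$. Hence $u\in\Sigma_{p+\theta x(v)}$.

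This shows that $\partial_{p+\theta x(v)}(v)\le\partial_E^\prec(v)$ for every $v\in E$. By Lemma~\ref{lem:cost}(a) the sum is at most $\partial_E^\prec(E)\le1$. Therefore $\mu(e)\le1$.
\end{proof}

We also need two simple estimates. First, long vertices are cheap to remove. For $\delta>0$ let $Y_\delta:=\{v\in A\mid x(v)>\delta\}$. By Lemma~\ref{lem:cost}(b), for any order $\prec$,
\begin{equation}\label{eq:long}
f^*(Y_\delta)\le\frac1\delta\sum_{v\in Y_\delta}\partial^\prec_{Y_\delta}(v)\,x(v)\le\frac{\vol(A)}\delta .
\end{equation}
Second, let $P_1,\dots,P_m\subseteq U$ be induced paths, no two of which touch. A hyperedge is a clique, so it contains at most two vertices of their union. Weight $1/2$ on this union is therefore a fractional independent set, and
\begin{equation}\label{eq:paths}
x(P_1)+\dots+x(P_m)\le2\vol(U).
\end{equation}

\subsection{Finding Cheap Separators}

By~\eqref{eq:paths} there is room for only $O(s)$ non-touching induced paths of constant length. Cutting one sphere around each of them is enough.

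\begin{lemma}\label{lem:quadratic}
Every weighting $\nu$ has a $(\nu,3/4)$-separator of cost at most $3000s^2$.
\end{lemma}

\begin{proof}
Take $x$ from Lemma~\ref{lem:minimax} and put $\delta:=1/27$. Choose a maximal family $P_1,\dots,P_m$ of pairwise non-touching induced paths of $\G$ with lengths in $[\delta,2\delta]$. By~\eqref{eq:paths} we have $m\le54s$. For each $i$, Lemma~\ref{lem:sphere} with $U=A$ gives a sphere $Z_i$ around a vertex of $P_i$, with radius in $(2\delta,3\delta)$ and cost at most $54s$. Its interior contains $P_i$. By~\eqref{eq:long} and Lemma~\ref{lem:cost}(c), the set
\[
Z:=Y_\delta\cup Z_1\cup\dots\cup Z_m
\]
has cost at most $27s+(54s)^2\le3000s^2$.

By the choice of $x$, it remains to show that each component $D$ of $\G-Z$ lies in a ball of radius $3\delta=1/9$. Any two vertices of $D$ are joined by an induced path within $D$, so we are done if all such paths are shorter than $\delta$. Otherwise one of them has an initial segment with length in $[\delta,2\delta]$, because $D$ avoids $Y_\delta$. By maximality this segment touches some $P_i$. So $D$ is connected, avoids $Z_i$ and touches the interior of $Z_i$. It therefore lies in that interior.
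\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subw}]
Lemmas~\ref{lem:td} and~\ref{lem:quadratic} apply to every $f\in\mathbf S(\A)$. Hence
\[
\subw(\A)\le5(3000s^2+1)<(125s)^2,
\]
and we may use Theorem~\ref{thm:sep} with $\gamma=\sqrt{\subw(\A)}/125$.
\end{proof}

\subsection{A Nearly Tight Bound}

Both main theorems of~\cite{BV26} are now proved. Lemma~\ref{lem:quadratic} charges every sphere for the volume of the whole graph. To obtain Theorem~\ref{thm:log} we charge it only for the volume that it encloses.

\begin{lemma}\label{lem:log}
Every weighting $\nu$ has a $(\nu,3/4)$-separator of cost at most $135\,s\,\lceil2\log(54s)\rceil$.
\end{lemma}

\begin{proof}
Take $x$ from Lemma~\ref{lem:minimax}. Put $m:=\lceil2\log(54s)\rceil$ and $\delta:=1/(27m)$. Then $(2m+1)\delta\le1/9$. Also $2^{m/2}\ge\max(m,54s)$, which gives $2^m\delta/2\ge s$.

We claim that every $U\subseteq A\setminus Y_\delta$ has a subset $Z$ of cost at most $4\vol(U)/\delta$ such that each component of $\G[U\setminus Z]$ lies in a ball of radius $1/9$. For $U=A\setminus Y_\delta$, the set $Z\cup Y_\delta$ is then a $(\nu,3/4)$-separator. By~\eqref{eq:long} its cost is at most $5s/\delta=135ms$, as required.

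We prove the claim by induction on $|U|$, the empty set being trivial. Pick $c\in U$, let $d$ be the distance from $c$ in $\G[U]$, and put $U_j:=\{v\in U\mid d(v)\le2j\delta\}$. Some $j\in\{1,\dots,m\}$ satisfies
\[
\vol(U_{j+1})\le2\vol(U_j).
\]
Indeed, otherwise $U_2\ne U_1$, so some induced path in $\G[U]$ starts at $c$ and has length greater than $2\delta$. It has an initial segment with length in $(\delta,2\delta]$, which lies in $U_1$. Then $\vol(U_1)>\delta/2$ by~\eqref{eq:paths}. Hence $\vol(U_{m+1})>2^m\delta/2\ge s$, a contradiction.

For $t<(2j+1)\delta$ the sphere $\Sigma_t$ is the same in $\G[U]$ and in $\G[U_{j+1}]$. This is because its vertices satisfy $d(v)\le t+\delta$, and shortest paths from $c$ to vertices of $U_{j+1}$ stay in $U_{j+1}$. So Lemma~\ref{lem:sphere}, applied to $U_{j+1}$, gives $t\in(2j\delta,(2j+1)\delta)$ with
\[
f^*(\Sigma_t)\le2\vol(U_{j+1})/\delta\le4\vol(U_j)/\delta.
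\]
The interior of $\Sigma_t$ contains $U_j$, and hence $c$, and lies in a ball of radius $1/9$. Remove $\Sigma_t$ and its interior from $U$, and call the rest $U'$. Then $U'$ does not touch the interior. Fractional independent sets supported on $U_j$ and on $U'$ can therefore be added, so $\vol(U_j)+\vol(U')\le\vol(U)$. The union of $\Sigma_t$ with the set obtained inductively for $U'$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Let $w:=\subw(\A)\ge1$. Lemmas~\ref{lem:td} and~\ref{lem:log} give $w\le Ks\log(2s)$ for an absolute constant $K\ge1$. If $s\le w$, this implies $s\ge w/(K\log(2w))$. If $s>w$, the same inequality is trivial. By Theorem~\ref{thm:sep} we may take $\varepsilon=1/(2K)$.
\end{proof}

The adaptive width $\adw(\A)$ is defined like $\subw(\A)$, but with $f$ ranging only over fractional independent sets. Every tree decomposition has a bag that is a $(\nu,1/2)$-separator: assign the weight of each vertex to one node whose bag contains it, and take a weighted centroid of the tree. Thus $s\le\adw(\A)$, and the proof above also gives
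\[
\subw(\A)=O\big(\adw(\A)\log(2\adw(\A))\big).
\]

\section{Conclusions}

Both lower bounds of Berkholz and Vinall-Smeeth follow from one observation: on a database built from a random graph, the variables that take few values at a suitable gate form a balanced separator. For bounded arity these separators give a tree decomposition at once. In general they can be averaged into lengths and rounded along spheres.

The worst-case exponent of the circuit size now lies between $\Omega(\subw/\log(2\subw))$ and $O(\subw)$. We do not know whether the logarithm can be removed. It enters only through Lemma~\ref{lem:log}, and separators of cost $O(s)$ there would give a tight bound for all arities.

\end{document}
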